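# Robust Variable Selection and the Oracle Property of the LAD-Lasso With Heavy-Tailed Predictors in Ultrahigh Dimension

Claude

*Autonomous unpublished manuscript*

The oracle property of LAD-lasso was proved for a fixed number of covariates with finite variances. This article removes both restrictions, for iid errors that are independent of the covariates and have an arbitrary fixed distribution. Variables are selected by one linear program and $O(\log n)$ lasso problems with a smoothed absolute loss, applied to clipped and reweighted pairwise differences. We assume that the one-dimensional projections of the covariates are uniformly tight and satisfy a small-ball condition. With no moment of any order, suitable tuning recovers $s$ active variables out of $p$ if $s^2\log(np)=o(n)$ and the nonzero coefficients exceed a constant multiple of $\{s\log(np)/n\}^{1/2}$. If the projections have bounded second moments, these requirements fall to $s\log(np)=o(n)$ and $\{\log(np)/n\}^{1/2}$. In both cases, LAD-lasso tuned by the selected set equals the oracle LAD estimator with probability tending to 1. A corrected refit has asymptotically normal contrasts whose variance factor, the inverse Fisher information, never exceeds that of LAD.

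KEY WORDS: Heavy-tailed covariates; LAD-lasso; Oracle property; Small-ball condition.

## 1. INTRODUCTION

When a response has heavy tails, its predictors often have them too. Wang, Li, and Jiang (2007) dealt with the response by adding a weighted lasso penalty to the least absolute deviation (LAD) criterion. Their theorem concerns a fixed number of covariates with a positive definite covariance matrix, and errors whose density $f$ is continuous and positive at the median 0. With suitable tuning, the zero coefficients are identified and the others have limiting covariance $\Sigma_0^{-1}/\{4f^2(0)\}$, where $\Sigma_0$ is the covariance of the centered active covariates. Heavy tails in the predictors were set aside.

Later work let the dimension $p$ exceed the sample size $n$ (Belloni and Chernozhukov 2011; Fan, Fan, and Barut 2014; Tan, Wang, and Zhou 2022). The sharpest oracle theorems assume light-tailed covariates. With $s$ active variables, Loh (2017) treated sub-Gaussian covariates and symmetric errors. Pan, Sun, and Zhou (2021) treated sub-exponential covariates and errors with finite variance. Both reached the oracle estimator for coefficients of order $(\log p/n)^{1/2}$ when $n\gtrsim\max(s^2,s\log p)$. More efficient limits were obtained by Bradic, Fan, and Wang (2011), whose one-step estimator needs $s=o(n^{1/3})$, and by Chae, Lin, and Dunson (2019), who assumed bounded covariates, symmetric errors, and $(s\log p)^6=O(n^{1-\xi})$ for some $\xi>0$.

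Heavy-tailed predictors are a real obstacle for the lasso. Even without noise, $\ell_1$ minimization can fail with $n\asymp s\log p$ observations unless the covariates have nearly $\log p$ moments (Lecué and Mendelson 2017). In fixed dimension one can downweight large rows (Ling 2005; Arslan 2012), but when $p$ is large every row may contain an enormous entry. Entrywise truncation (Fan, Wang, and Zhu 2021), median-of-means tournaments (Lugosi and Mendelson 2019), and robust gradient methods (Zhou, Zhang, Zhang, and Wang 2026) give estimation bounds under moment conditions. Pan et al. (2021) asked how median-of-means robustness could be combined efficiently with consistent selection.

In this article we obtain consistent selection with heavy-tailed predictors by a different route. The errors are iid and independent of the covariates, but otherwise arbitrary. The projections of the covariates are tight and nondegenerate in the sense of Assumption B below. With suitable tuning, the oracle property then holds in two regimes.

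| Moments of the covariates | Sparsity | Smallest nonzero coefficient |
|---|---|---|
| None | $s^2\log(np)=o(n)$ | $C\{s\log(np)/n\}^{1/2}$ |
| Two, bounded in every direction | $s\log(np)=o(n)$ | $C\{\log(np)/n\}^{1/2}$ |

The second row asks for no more moments than the fixed-dimensional theorem, yet its signal level is of the order needed for Gaussian data. We know of no earlier oracle theorem for a convex-programming method under the conditions of either row.

Several ingredients are borrowed. The iteration is the capped-$\ell_1$ scheme of Zhang (2013), and its curvature is controlled by the small-ball method of Mendelson (2015). Pairwise differences are used as in the rank lasso of Wang, Peng, Bradic, Li, and Wu (2020). The initial row weights exist by the factorization argument of Nikishin (1970) and Maurey (1974). Our perturbation analysis is in the spirit of Lei, Bickel, and El Karoui (2018). The refit is a one-step adaptive estimator (Bickel 1982) with a trigonometric score (Beran 1974; Feuerverger and McDunnough 1981). The main new step is to let the row weights follow the selected set, so that the damage caused by clipping shrinks with the number of selection errors.

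Section 2 describes the method and its properties. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendixes.

## 2. SHRINKAGE AND SELECTION WITH CLIPPED PREDICTORS

### 2.1 Selection and Refitting

We observe iid pairs $(x_i,y_i)$ with
$$y_i=x_i'\beta+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Let $S=\{j:\beta_j\ne0\}$ and $s=|S|\ge1$. The dimension $p$, the vector $\beta$, and the law of $x_i$ may depend on $n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

The method has positive tuning parameters $L,\eta,\lambda,\theta$. Put $\tau=(n/L)^{1/2}$ and $m=\lfloor n/2\rfloor$. For $k\le m$, let
$$z_k=x_{2k}-x_{2k-1},\qquad \tilde y_k=y_{2k}-y_{2k-1},\qquad e_k=\epsilon_{2k}-\epsilon_{2k-1}.$$
Let $\bar z_k$ be $z_k$ with each entry clipped to $[-\tau,\tau]$. We first compute row weights from the linear program
$$\text{minimize }\ \max_j\sum_k w_k\bar z_{kj}^2\quad\text{subject to}\quad 0\le w_k\le1,\quad \sum_kw_k\ge(1-\eta)m. \tag{2}$$
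Ties are broken without reference to the responses.

A row with a clipped active entry no longer follows the linear model. For a candidate set $A$, we therefore downweight rows that are large on $A$. With $\rho(t)=(1+t^2)^{1/2}$ and $\pi_k(A)=(1-\|\bar z_{kA}\|^2/\tau^2)_+$, define the convex criterion
$$Q_A(b)=\sum_kw_k\pi_k(A)\,\rho(\tilde y_k-\bar z_k'b)+n\lambda\sum_{j\notin A}|b_j|. \tag{3}$$
Start from $A=\emptyset$. In each round, minimize $Q_A$ and replace $A$ by the set of coordinates of the minimizer that exceed $\theta$ in absolute value. Let $\hat S$ be the set obtained after $\lfloor\log_2n\rfloor+1$ rounds.

The set $\hat S$ tunes the original LAD-lasso criterion $\sum_i|y_i-x_i'b|+n\sum_j\lambda_j|b_j|$ through
$$\lambda_j=0\quad(j\in\hat S),\qquad \lambda_j=1+n^{-1}\sum_i|x_{ij}|\quad(j\notin\hat S). \tag{4}$$

To obtain a normal limit throughout both regimes, we also define a corrected refit $\hat\beta$. It vanishes outside $\hat S$ and uses only the covariates in $\hat S$.

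1. Retain the observations with $\|x_{i\hat S}\|^2\le\tau|\hat S|^{1/2}$. Drop at most seven more, so that their number $N$ is a multiple of 8. Split them by index into a main half and an auxiliary half.

2. Arrange the auxiliary half into two groups of $N/8$ disjoint pairs. Let $b_1$ and $b_2$ minimize the sum of $\rho$ over the differenced residuals of each group, without clipping or weights. In the main half, let $x_i^c$ be the covariate centered at the mean of that half, and put
$$r_i=y_i-x_i'(b_1+b_2)/2,\qquad u_i^*=x_i^{c\prime}(b_1-b_2)/2.$$

3. Let $J=\lceil\log L\rceil$. Let $T(t)$ list the pairs $(\cos\omega t,\sin\omega t)$ for $\omega=l/J$, $1\le l\le J^2$, and let $\dot T$ be its derivative. Let $\hat V$ be the sample covariance of the $T(r_i)$ and $\hat\nu$ the sample mean of the $\dot T(r_i)$. Put
$$\hat{\mathcal I}=\hat\nu'(\hat V+I)^{-1}\hat\nu,\qquad \hat{\mathbf c}=(\hat V+I)^{-1}\hat\nu/\hat{\mathcal I},\qquad \hat\varphi(\omega)=\frac{\sum_ie^{\mathrm i\omega r_i}}{\sum_i\cos\omega u_i^*}.$$

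4. Let $U_i$ list the real and imaginary parts of $e^{\mathrm i\omega r_i}-\hat\varphi(\omega)\cos\omega u_i^*$ over these frequencies. Compute
$$\frac{b_1+b_2}2+\Big(\sum_ix_i^cx_i^{c\prime}\Big)^{-1}\sum_ix_i^c\,\hat{\mathbf c}'U_i. \tag{5}$$
Exchange the two halves, repeat, and average the two values of (5).

If any quantity is undefined, set $\hat\beta=0$. The role of $u_i^*$ is that $(b_1-b_2)/2$ is observable and, by symmetry, has the same law as the error of $(b_1+b_2)/2$. It removes the nonlinear bias of the one-step update.

### 2.2 Theoretical Properties

*Assumption A.* The errors are independent of the covariates, and their distribution $F$ does not depend on $n$.

*Assumption B.* (i) There are constants $\kappa,q>0$ such that $P(|(x_1-x_2)'v|\ge\kappa)\ge q$ for all $n$ and all unit vectors $v$. (ii) As $t\to\infty$, $\sup_n\sup_{\|v\|=1}P(|x_1'v|>t)\to0$.

*Assumption C (optional).* There is a constant $K\ge1$ such that $E(x_1'v)^2\le K$ for all $n$ and all unit vectors $v$.

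Assumption B is a moment-free analogue of bounding the eigenvalues of the covariance matrix below and above. No irrepresentable condition is imposed. Define
$$\lambda_*=(sL/n)^{1/2}\ \text{ in general},\qquad \lambda_*=(L/n)^{1/2}\ \text{ under Assumption C}.$$
Fix $\eta\in(0,q/8]$. We require $s\lambda^2\to0$ and, for all large $n$,
$$L\ge C_0\log(np),\qquad \lambda\ge C_0\lambda_*,\qquad \theta\ge C_0\lambda,\qquad \min_{j\in S}|\beta_j|\ge3\theta. \tag{6}$$
Here $C_0\ge1$ is a sufficiently large constant that depends only on $F$, $\eta$, and the bounds in the assumptions. In either regime, these conditions imply $sL/n\to0$.

Let $b^\circ$ minimize $Q_S$ among vectors supported on $S$. The first result bounds the error of one round by the number of mistakes in its input.

*Lemma 1 (One round).* Suppose that Assumptions A and B hold, together with $s\lambda^2\to0$ and (6). There is a constant $C_1$, not depending on $C_0$, such that the following holds with probability tending to 1. First, $\|b^\circ-\beta\|_\infty\le\lambda$. Second, for every set $A$ with $|A\triangle S|\le s$, every minimizer $b$ of $Q_A$ satisfies
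$$\|b-b^\circ\|\le C_1\lambda|A\triangle S|^{1/2}.$$

The proof is in Appendix B. Because the bound is uniform in $A$, all rounds can use the same data.

*Lemma 2 (Sparsity).* Under the conditions of Lemma 1, $P(\hat S=S)\to1$.

The proof is in Appendix C. Let $\mathcal I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $\mathcal I(F)=\infty$ otherwise.

*Theorem (Oracle property).* Under the conditions of Lemma 1, the following statements hold.

(a) With probability tending to 1, $\hat\beta_j=0$ for every $j\notin S$, and the LAD-lasso tuned by (4) has exactly the same minimizers as the LAD criterion restricted to the true model.

(b) Let $\hat\Sigma$ be the sample covariance of the retained $x_{iS}$. For every nonrandom sequence of nonzero $a\in\mathbb R^s$,
$$\frac{\sqrt n\,a'(\hat\beta_S-\beta_S)}{(a'\hat\Sigma^{-1}a)^{1/2}}\to_d N\{0,1/\mathcal I(F)\}.$$
The limit is 0 when $\mathcal I(F)=\infty$. Moreover, $1/\hat{\mathcal I}\to_p1/\mathcal I(F)$.

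(c) If the variables $(x_{1S}'v)^2$ are uniformly integrable over $n$ and unit vectors $v$, then $\hat\Sigma$ may be replaced in (b) by $\Sigma_0=\operatorname{cov}(x_{1S})$.

The proof is in Appendix D. When the information is finite, $\mathcal I(F)\ge(\int|f'|)^2\ge4f^2(0)$. Thus the variance factor in (b) is never larger than the factor $1/\{4f^2(0)\}$ of Wang et al. (2007), and the theorem does not require $f(0)$ to exist.

Suppose that Assumption C holds and $p\ge n^{1+c}$ for some $c>0$. The signal condition then has the best possible order, because recovery with Gaussian covariates and errors requires coefficients of order $(\log p/n)^{1/2}$ (Wainwright 2009). The condition $s\log p=o(n)$ is also the one needed for uniformly consistent estimation of $s$-sparse vectors in that model (Raskutti, Wainwright, and Yu 2011).

### 2.3 Tuning Parameter Choice

Taking equality in the first three inequalities of (6) gives the table in Section 1. The constant $C_0$ is unknown, but it may be replaced by any slowly diverging sequence, with a corresponding loss in the sparsity and signal conditions.

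Knowledge of $s$ is not needed. If $L/\log(np)\to\infty$ and $s^2L=o(n)$, then
$$\lambda=(L/n)^{1/4},\qquad\theta=(L/n)^{1/5} \tag{7}$$
satisfy all the conditions without Assumption C, provided that the nonzero coefficients are at least $3\theta$ in absolute value.

## 3. EXAMPLES

*A fixed covariate distribution.* If $p$ and the law of $x_1$ are fixed, Assumption B says only that this law is not concentrated on an affine hyperplane. Part (i) follows by compactness of the unit sphere, and part (ii) follows from $|x_1'v|\le\|x_1\|$. The moment assumption of Wang et al. (2007) is therefore not needed.

*A fixed model among exponentially many covariates.* Let $s$, $\beta_S$, and the law of $x_{1S}$ be fixed, with finite second moments. Suppose that Assumptions A and B hold and that $\log p=o(n)$. The inactive covariates need no moments. With $\log(np)\ll L\ll n$ and the choice (7),
$$\sqrt n(\hat\beta_S-\beta_S)\to_dN\{0,\Sigma_0^{-1}/\mathcal I(F)\}.$$
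Suppose also that $Ex_{1S}=0$ and that the error has median 0, with a density that is continuous and positive there. Part (a) and the central limit theorem for LAD (Pollard 1991) then give the tuned LAD-lasso exactly the limit found by Wang et al. (2007).

*Scale mixtures.* Let $x_1=R\,\Gamma^{1/2}g$, where $g$ is standard normal and the eigenvalues of $\Gamma$ are bounded away from 0 and infinity. Let $R>0$ be independent of $g$, with any fixed law. Projections are conditionally normal, so Assumption B holds with any $q<1$. This covers the multivariate Cauchy distribution.

*Entries with only a variance.* Let $x_1=\Gamma^{1/2}g$, where now $g$ has iid entries from a fixed law with mean 0 and variance 1. Assumption C is immediate. The difference $g^*$ of two copies of $g$ has independent symmetric entries, and $P(|g_j^*|\ge c)\ge c$ for some $c>0$. For a unit vector $u$, the sum $\sum_ju_j^2 1(|g_j^*|\ge c)$ is at least $c/2$ with probability at least $c/2$. The Paley–Zygmund inequality, applied to the signs, gives Assumption B(i).

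## 4. CONCLUDING REMARKS

The selection stage uses the modified criterion (3). We do not claim that the tuning rule of Wang et al. (2007) works under these assumptions. Independence between errors and covariates is used throughout, so heteroscedastic errors, which Pan et al. (2021) allow, are not covered. Assumption B(ii) excludes a growing number of independent Cauchy coordinates. The results are asymptotic, and finite-sample performance has not been studied.

We have not shown that the rates without moments are optimal. Assumption C enters only in Step 3 of Appendix B. Whether efficiently computable weights can give the same bound there without moments remains open.

## APPENDIX A: AUXILIARY RESULTS

The positive constants $c,C$ may change from line to line and do not depend on $n$ or $C_0$. We take $n$ large and write "whp" for "with probability tending to 1." The $\sigma_k$ are independent uniform signs. Fix $R_0$ with $P(|e_1|\le R_0)\ge1/2$. The first three derivatives of $\rho$ are bounded by 1, and $\rho''\ge\gamma_0:=\rho''(R_0+2)>0$ on $[-R_0-2,R_0+2]$.

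We use three standard results.

**(T1)** (Tropp 2012, theorem 1.1.) Let $Y$ be a sum of independent positive semidefinite $s\times s$ matrices of norm at most $h$, with $\mu_-I\preceq EY\preceq\mu_+I$. For $0<t\le1$,
$$P\{\lambda_{\min}(Y)<(1-t)\mu_-\}\le se^{-t^2\mu_-/(2h)},\qquad P\{\|Y\|>(1+t)\mu_+\}\le se^{-t^2\mu_+/(3h)}.$$

**(T2)** (Ledoux and Talagrand 1991, lemma 6.3 and theorem 4.12.) Let $(\Lambda_k,\zeta_k)$, $k\le m$, be independent, where $\zeta_k\in\mathbb R^p$ and $\Lambda_k$ is an $\ell$-Lipschitz function with $\Lambda_k(0)=0$. For convex increasing $\Phi$,
$$E\Phi\Big(\sup_{\|v\|_1\le r}\Big|\sum_k\{\Lambda_k(\zeta_k'v)-E\Lambda_k(\zeta_k'v)\}\Big|\Big)\le E\Phi\Big(4\ell r\Big\|\sum_k\sigma_k\zeta_k\Big\|_\infty\Big).$$
If $|\zeta_{kj}|\le\tau$ and $E\zeta_{kj}^2\le2M$, then $\cosh t\le1+t^2$ on $[-1,1]$ gives
$$E\exp\Big(\Big\|\sum_k\sigma_k\zeta_k\Big\|_\infty\Big/\tau\Big)\le2pe^{ML}. \tag{A.1}$$

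**(T3)** (Boucheron, Lugosi, and Massart 2013, theorems 3.1 and 5.3.) Let $\sigma^k$ be $\sigma$ with its $k$th sign reversed. For a real function $\Psi$, put $v(\sigma)=\sum_k\{\Psi(\sigma^k)-\Psi(\sigma)\}^2$. Then $\operatorname{var}\Psi\le Ev(\sigma)$. If $v(\sigma)\le v_0$ for all $\sigma$, then $P(|\Psi-E\Psi|>t)\le2e^{-t^2/v_0}$.

*Lemma A.1.* There are a constant $M\ge1$ and, for each $n$, a function $w^*:\mathbb R^p\to[0,1]$ such that $Ew^*(z_1)\ge1-\eta/2$ and $\max_jE\{w^*(z_1)z_{1j}^2\}\le2M$. Whp, the solution of (2) satisfies
$$\max_j\sum_kw_k\bar z_{kj}^2\le2Mn. \tag{A.2}$$

*Proof.* Let $\zeta$ be a random vector and $\mu$ a probability vector, and put $v_j=\sigma_j\mu_j^{1/2}$. Given $\zeta$, the Paley–Zygmund inequality shows that $(\zeta'v)^2\ge\frac12\sum_j\mu_j\zeta_j^2$ with probability at least $1/12$. Hence
$$P\Big(\sum_j\mu_j\zeta_j^2>2t^2\Big)\le12\sup_{\|v\|=1}P(|\zeta'v|>t). \tag{A.3}$$
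By Assumption B(ii), there is $M\ge1$ with $P(\sum_j\mu_jz_{1j}^2>M)\le\eta/4$ for all $\mu$ and $n$.

Consider the functions $w:\mathbb R^p\to[0,1]$ with bounded support and $Ew(z_1)\ge1-\eta/2$. Their vectors $(E\{w(z_1)z_{1j}^2\})_{j\le p}$ form a convex set $\mathcal C$. For each $\mu$, the indicator of $\{\sum_j\mu_jz_j^2\le M\}$ intersected with a large ball gives a point $u\in\mathcal C$ with $\mu'u\le M$. If $\mathcal C$ missed the open set $\{u:\max_ju_j<2M\}$, a separating hyperplane would give a probability vector $\mu$ with $\mu'u\ge2M$ on $\mathcal C$. This contradiction produces $w^*$.

The weights $w^*(z_k)$ are feasible for (2) whp, by Chebyshev's inequality. By the scalar case of (T1), their objective value exceeds $2Mn$ with probability at most $pe^{-ML/3}\to0$. ∎

Call a family $(W_l,\xi_l)$, with $\xi_l\in\mathbb R^s$, *$h$-regular* if
$$0\le W_l\le1,\qquad\|\xi_l\|^2\le h,\qquad\sum_lW_l\xi_l\xi_l'\preceq I.$$
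For any matrix $\Delta$ with columns $\Delta_k$ and any numbers $t_l$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\sum_k\Big\{\sum_lW_l|t_l|(\xi_l'\Delta_k)^2\Big\}^2&\le\sum_k\|\Delta_k\|^2\sum_lW_lt_l^2(\xi_l'\Delta_k)^2\\&\le h\max_k\|\Delta_k\|^2\,\|\Delta\|^2\sum_lW_lt_l^2.\end{aligned} \tag{A.4}$$

Let $\chi$ be the even convex function that vanishes on $[-1,1]$ and has $\chi''(t)=\min\{1,(|t|-1)_+\}$.

*Lemma A.2.* Let $(W_k,\xi_k)$ be an $h$-regular family of at most $n$ terms. Fix magnitudes $|e_k|$ such that $\sum_{|e_k|\le R_0}W_k\xi_k\xi_k'\succeq I/16$. Let $\delta=\delta(\sigma)$ minimize
$$\Phi_\sigma(\delta)=\sum_kW_k\{\rho(\sigma_k|e_k|-\xi_k'\delta)+\chi(\xi_k'\delta)\},$$
and put $\Delta_k=\delta(\sigma^k)-\delta(\sigma)$. If $h$ is below a constant depending only on $R_0$, then $\delta$ is odd in $\sigma$ and, at every $\sigma$,
$$\max_k\|\Delta_k\|\le C\sqrt h,\qquad\|\Delta\|\le C. \tag{A.5}$$
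Consequently,
$$P(|a'\delta|>t)\le2\exp(-ct^2/\|a\|^2). \tag{A.6}$$
With probability at least $1-2ne^{-c/h}$, all $|\xi_k'\delta|\le1$, and $\delta$ is the unique minimizer of the criterion without $\chi$.

*Proof.* The Hessian of $\Phi_\sigma$ is everywhere at least $\gamma I$, where $\gamma=\gamma_0/16$. Oddness follows from $\Phi_{-\sigma}(-\delta)=\Phi_\sigma(\delta)$.

The criteria for $\sigma$ and $\sigma^k$ differ in one term, so $\nabla\Phi_\sigma(\delta+\Delta_k)=W_k\xi_kt_k$ with $|t_k|\le2$. Strong convexity gives $\|\Delta_k\|\le2\sqrt h/\gamma$. With $H=\nabla^2\Phi_\sigma(\delta)$, Taylor's formula gives
$$H\Delta_k=W_k\xi_kt_k-\sum_lW_l\xi_lR_{lk},\qquad|R_{lk}|\le(\xi_l'\Delta_k)^2.$$
Take the inner product with a unit vector $u$, and then the Euclidean norm over $k$. Applying (A.4) to the numbers $u'\xi_l$ and maximizing over $u$, we obtain
$$\gamma\|\Delta\|\le\|H\Delta\|\le2+(2h/\gamma)\|\Delta\|.$$
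Thus $\|\Delta\|\le4/\gamma$ when $h\le\gamma^2/4$. This proves (A.5), and (T3) gives (A.6). The last claim follows from a union bound with $a=\xi_k$, because $\chi'$ vanishes on $[-1,1]$ and the criterion without $\chi$ is strictly convex. ∎

We record one consequence. Let $(W_l,\xi_l)$ be any $h$-regular family, let $\Delta$ satisfy (A.5), and let $g_l$ be functions with $|g_l''|\le t_l$. Then
$$\sum_k\Big|\sum_lW_l\{g_l(\xi_l'\delta+\xi_l'\Delta_k)-g_l(\xi_l'\delta)\}\Big|^2\le C\sum_lW_l\{|g_l'(\xi_l'\delta)|^2+h^2t_l^2\}. \tag{A.7}$$
Indeed, the linear Taylor terms form the vector $\Delta'\sum_lW_l\xi_lg_l'(\xi_l'\delta)$, whose squared norm is at most $\|\Delta\|^2\sum_lW_l|g_l'(\xi_l'\delta)|^2$. The remainders are bounded by (A.4).

## APPENDIX B: PROOF OF LEMMA 1

Put $W_k=w_k\pi_k(S)$. If $W_k>0$, then $\|z_{kS}\|<\tau$, no active entry is clipped, and $\tilde y_k-\bar z_k'\beta=e_k$. We work on the event (A.2).

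*Step 1: A small-ball bound.* We show that whp, for all unit vectors $v$ with $\|v\|_1\le5\sqrt s$,
$$\sum_kW_k\,1(|e_k|\le R_0,\ |\bar z_k'v|\ge\kappa/4)\ge qm/4. \tag{B.1}$$
Let $\Lambda(t)=\min\{1,(4|t|/\kappa-1)_+\}$ and
$$X_k(v)=1(|e_k|\le R_0)\,w^*(z_k)\,\Lambda(\bar z_k'v).$$
Since $|z_{1j}-\bar z_{1j}|\le z_{1j}^2/\tau$,
$$E\{w^*(z_1)|(z_1-\bar z_1)'v|\}\le10M\sqrt s/\tau\to0.$$
Assumption B(i) and Markov's inequality then give $EX_k(v)\ge\{q-\eta/2-o(1)\}/2$, uniformly in $v$.

The variable $X_k(v)$ is a $(4/\kappa)$-Lipschitz function of $w^*(z_k)\bar z_k'v$ that vanishes at 0. By (T2), (A.1), and Jensen's inequality,
$$E\sup_v\Big|\sum_k\{X_k(v)-EX_k(v)\}\Big|\le C(snL)^{1/2}=o(n).$$
As $\eta\le q/8$, we have $\inf_v\sum_kX_k(v)\ge7qm/16$ whp. By (A.2), $\sum_k(1-W_k)\le\eta m+2MsL$. Subtracting proves (B.1).

*Step 2: The reference fit.* Let $G=\sum_kW_kz_{kS}z_{kS}'$. By (B.1), $G\succeq cnI$ whp, and this last event depends only on the covariates. Discard the terms with $W_k=0$ and put $\xi_k=G^{-1/2}z_{kS}$. The family $(W_k,\xi_k)$ is $h$-regular with $h=C/L$. Conditional on the covariates, (T1) shows that the magnitude condition of Lemma A.2 fails with probability at most $se^{-cL}$.

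Now condition also on the $|e_k|$. Because the $e_k$ are independent and symmetric, we may write $e_k=\sigma_k|e_k|$. Lemma A.2 shows that whp $b_S^\circ-\beta_S=G^{-1/2}\delta$ and all $|\xi_k'\delta|\le1$. By (A.6), each coordinate of $G^{-1/2}\delta$ exceeds $\lambda$ in absolute value with probability at most $2e^{-cn\lambda^2}$.

For each $j$, consider the odd function
$$\Psi_j(\sigma)=\sum_lW_l\bar z_{lj}\,\rho'(\sigma_l|e_l|-\xi_l'\delta(\sigma)).$$
Reversing $\sigma_k$ has a direct effect of at most $2W_k|\bar z_{kj}|$, and its effect through $\delta$ is controlled by (A.7). The sum of the squared changes is thus at most $C\sum_lW_l\bar z_{lj}^2\le Cn$. By (T3), $P(|\Psi_j|>n\lambda/4)\le2e^{-cn\lambda^2}$.

Write $r_k^\circ=\tilde y_k-\bar z_k'b^\circ$ and $\Psi_j^\circ=\sum_kW_k\bar z_{kj}\rho'(r_k^\circ)$. Union bounds and (6) show that whp
$$\|b^\circ-\beta\|_\infty\le\lambda,\qquad\max_{W_k>0}|r_k^\circ-e_k|\le1,\qquad\max_{j\notin S}|\Psi_j^\circ|\le n\lambda/4. \tag{B.2}$$
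Also $\Psi_j^\circ=0$ for $j\in S$.

*Step 3: The cost of using the wrong weights.* For $d=|A\triangle S|\le s$, put $a_k=w_k|\pi_k(A)-\pi_k(S)|$. Then
$$\sum_ka_k\le\tau^{-2}\sum_kw_k\|\bar z_{k,A\triangle S}\|^2\le2MdL. \tag{B.3}$$
We claim that whp, for all such $A$ and all $v$,
$$\sum_ka_k|\bar z_k'v|\le Cn\lambda_*\big(\sqrt d\,\|v\|+\|v_{(A\cap S)^c}\|_1\big). \tag{B.4}$$
This is trivial for $d=0$, so let $d\ge1$.

Without Assumption C, the Cauchy–Schwarz inequality, (A.2), and (B.3) give $\sum_ka_k|\bar z_{kj}|\le2M(dnL)^{1/2}$ for every $j$. Since $\|v_{A\cap S}\|_1\le\sqrt s\|v\|$ and $d\le s$, (B.4) follows with $\lambda_*=(sL/n)^{1/2}$.

Under Assumption C, we have $E(z_1'v)^2\le2K\|v\|^2$. We treat the coordinates inside and outside $A\cap S$ separately.

*Inside $A\cap S$.* Put $\varrho_k=\max(1,\|\bar z_{kS}\|/\tau)$ and $\zeta_k=\bar z_{kS}/\varrho_k$. These vectors do not depend on $A$, and $\|\zeta_k\|\le\tau$. At most $\varrho_k^2$ entries of $z_{kS}$ are clipped. Hence, for $u\in\mathbb R^s$,
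$$|\zeta_k'u|\le|z_{kS}'u|+\Big(\sum_{j\in S}z_{kj}^2u_j^2\Big)^{1/2}.$$
It follows that $E\zeta_k\zeta_k'\preceq8KI$, and (T1) gives $\sum_k\zeta_k\zeta_k'\preceq8KnI$ whp.

If $a_k>0$, then $\pi_k(A)>0$ or $\pi_k(S)>0$, and in either case $\|\bar z_{k,A\cap S}\|<\tau$. Thus $\varrho_k^2\le1+\|\bar z_{k,S\setminus A}\|^2/\tau^2$. Since $a_k^2\le a_k\le w_k$, (B.3) gives $\sum_ka_k^2\varrho_k^2\le4MdL$. For $v$ supported on $A\cap S$, we conclude that
$$\sum_ka_k|\bar z_k'v|=\sum_ka_k\varrho_k|\zeta_k'v_S|\le C(dnL)^{1/2}\|v\|. \tag{B.5}$$

*Outside $A\cap S$.* For $t>0$ and $\|u\|_1=1$,
$$E(|\bar z_1'u|-t)_+\le E(z_1'u)^2/t+E|(z_1-\bar z_1)'u|\le2K\|u\|^2/t+2K/\tau.$$
Let $Y_t$ be the supremum over $\|u\|_1\le1$ of the absolute deviation of $\sum_k(|\bar z_k'u|-t)_+$ from its mean. By (T2) and (A.1), $Ee^{Y_t/(4\tau)}\le2pe^{KL}$. Therefore
$$P\{Y_t>4(K+3)(nL)^{1/2}\}\le2pe^{-3L}.$$
So whp $Y_t\le C(nL)^{1/2}$ for all the $O(\log(np))$ integer powers $t$ of 2 in $[p^{-1/2},2\sqrt n]$.

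Given $\|u\|_1=1$, choose such a $t$ between $\|u\|\{n/(dL)\}^{1/2}$ and twice that number. Then
$$\sum_ka_k|\bar z_k'u|\le t\sum_ka_k+\sum_k(|\bar z_k'u|-t)_+\le C(dnL)^{1/2}\|u\|+C(nL)^{1/2}\|u\|_1.$$
By homogeneity, the resulting inequality holds for every $u$. Apply it to the part of $v$ outside $A\cap S$ and add (B.5). This proves (B.4) with $\lambda_*=(L/n)^{1/2}$.

*Step 4: Conclusion.* Define
$$D(v)=\sum_kW_k\{\rho(r_k^\circ-\bar z_k'v)-\rho(r_k^\circ)+\rho'(r_k^\circ)\bar z_k'v\}\ge0.$$
If $W_k>0$ and $|e_k|\le R_0$, then $|r_k^\circ|\le R_0+1$. By convexity, the expression in braces is then at least $(\gamma_0/2)\min\{(\bar z_k'v)^2,|\bar z_k'v|\}$. Hence (B.1) gives
$$D(v)\ge cn\min(\|v\|^2,\|v\|)\quad\text{whenever }\|v\|_1\le5\sqrt s\|v\|. \tag{B.6}$$

Let $O=(A\cup S)^c$. Since $\rho$ is 1-Lipschitz,
$$Q_A(b^\circ+v)-Q_A(b^\circ)\ge D(v)-\sum_j\Psi_j^\circ v_j-\sum_ka_k|\bar z_k'v|+n\lambda(\|v_O\|_1-\|v_{S\setminus A}\|_1).$$
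For large $C_0$, the factor $Cn\lambda_*$ in (B.4) is at most $n\lambda/4$. Using (B.2) and $\|v_{A\triangle S}\|_1\le\sqrt d\|v\|$, we obtain
$$Q_A(b^\circ+v)-Q_A(b^\circ)\ge D(v)+\tfrac12n\lambda\|v_O\|_1-\tfrac32n\lambda\sqrt d\,\|v\|.$$
At a minimizer the left side is nonpositive, so $\|v_O\|_1\le3\sqrt d\|v\|$. Since $|A\cup S|\le2s$, this implies $\|v\|_1\le5\sqrt s\|v\|$. Now (B.6) yields $\min(\|v\|,1)\le C_1\lambda\sqrt d$. The right side is below 1 because $s\lambda^2\to0$, and the lemma follows. ∎

## APPENDIX C: PROOF OF LEMMA 2

Work on the event of Lemma 1, where $|b_j^\circ|\ge2\theta$ on $S$ and $b_j^\circ=0$ elsewhere. Suppose that a round starts from $A$ with $|A\triangle S|\le s$ and returns $b$ and the new set $A^+$. Every $j\in A^+\triangle S$ has $|b_j-b_j^\circ|\ge\theta$. If $C_0\ge2C_1$, then
$$|A^+\triangle S|\le(C_1\lambda/\theta)^2|A\triangle S|\le\tfrac12|A\triangle S|.$$
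The initial set has $s\le n$ errors, so none remains after $\lfloor\log_2n\rfloor+1$ rounds. ∎

## APPENDIX D: PROOF OF THE THEOREM

Under (4), setting a nonzero coordinate outside $\hat S$ to 0 strictly decreases the LAD-lasso criterion. Part (a) therefore follows from Lemma 2. For the other parts, it suffices to study the refit computed with the nonrandom set $S$ in place of $\hat S$. We drop the subscript $S$.

*Step 1: The retained design.* By (A.3) with $\mu$ uniform on $S$, the variable $\|x_1\|^2/s$ is tight. Since $\tau/\sqrt s\to\infty$, the retention probability tends to 1 and $N/n\to_p1$. Given the retained indices, the covariates are iid with some mean $\mu_*$ and covariance $\Sigma_*$, and the errors remain independent of them with law $F$.

Assumption B(i) gives $2\Sigma_*\succeq\kappa^2\{q-o(1)\}I$. Put $\xi_i=(N\Sigma_*)^{-1/2}(x_i-\mu_*)$. Whp these vectors, their differences, and their centered versions $\xi_i^c$ have squared norms at most $h=C\tau\sqrt s/n$. We have $h\ge1/n$ and $hL=C(sL/n)^{1/2}\to0$. Hence
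$$h\log n\to0,\qquad J^C\sqrt h\to0\quad\text{for every fixed }C. \tag{D.1}$$

Apply (T1) with $t\to0$ slowly. In each half, $\sum_i\xi_i^c\xi_i^{c\prime}=I/2+o_p(1)$ in operator norm, because centering removes a matrix of expected trace $s/N$. Likewise,
$$\|\Sigma_*^{-1/2}\hat\Sigma\Sigma_*^{-1/2}-I\|\to_p0. \tag{D.2}$$
In each group of pairs, the Gram matrix of the differences has mean $I/4$, and its part with $|e_k|\le R_0$ has mean at least $I/8$. So whp both groups satisfy the hypotheses of Lemma A.2 with unit weights, and the $\xi_i^c$ are $h$-regular with unit weights.

Condition on the covariates and on the magnitudes of the auxiliary error differences, within these events. By Lemma A.2, the errors $(N\Sigma_*)^{1/2}(b_l-\beta)$, $l=1,2$, agree whp with independent odd functions $\delta_l$ of the signs. We replace them by these functions and put
$$\delta=(\delta_1+\delta_2)/2,\qquad\delta^*=(\delta_1-\delta_2)/2,\qquad u_i=\xi_i^{c\prime}\delta,\qquad u_i^*=\xi_i^{c\prime}\delta^*.$$
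The vectors $\delta$ and $\delta^*$ have the same symmetric law and satisfy (A.5). In particular, $Eu_i^2=Eu_i^{*2}\le Ch$.

Adding a constant to all the $r_i$ applies one orthogonal transformation to $T(r_i)$, $\dot T(r_i)$, $U_i$, and $\hat{\mathbf c}$. It changes neither (5) nor $\hat{\mathcal I}$. We may therefore take $r_i=\epsilon_i-u_i$.

*Step 2: The score.* Let $\nu=E\dot T(\epsilon_1)$ and $V=\operatorname{cov}T(\epsilon_1)$, and put
$$\mathcal I_J=\nu'(V+I)^{-1}\nu,\qquad\mathbf c=(V+I)^{-1}\nu/\mathcal I_J,\qquad\psi_J=\mathbf c'T.$$
Then $\mathbf c$ minimizes $\mathbf c'V\mathbf c+\|\mathbf c\|^2$ subject to $\mathbf c'\nu=1$, and the minimum is $1/\mathcal I_J$. By Huber (1981, chap. 4, theorem 4.2),
$$1/\mathcal I(F)=\inf\{E\psi^2(\epsilon_1):\psi\in C_c^\infty,\ E\psi'(\epsilon_1)=1\}<\infty.$$
Multiplying $\psi_J-E\psi_J(\epsilon_1)$ by smooth cutoffs gives $1/\mathcal I(F)\le\operatorname{var}\psi_J(\epsilon_1)\le1/\mathcal I_J$.

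Conversely, take an admissible $\psi$ with Fourier transform $\hat\psi$. The Riemann sums
$$(2\pi J)^{-1}\sum_{0<|l|\le J^2}\hat\psi(l/J)e^{\mathrm ilt/J}$$
and their derivatives converge boundedly and pointwise to $\psi$ and $\psi'$. They lie in the span of $T$, with coefficient vectors of squared norm $O(1/J)$. Dominated convergence shows that $\nu\ne0$ for large $J$ and that $\limsup1/\mathcal I_J\le E\psi^2(\epsilon_1)$. Thus
$$1/\mathcal I_J\to1/\mathcal I(F),\qquad\operatorname{var}\psi_J(\epsilon_1)\to1/\mathcal I(F),\qquad\|\mathbf c\|=O(1). \tag{D.3}$$

The $2J^2$ coordinates of $T$ and $\dot T$ are bounded by $J$ and are $J^2$-Lipschitz. Since $E|u_i|\le C\sqrt h$ and $n^{-1/2}\le\sqrt h$, we have $\|\hat V-V\|+\|\hat\nu-\nu\|=O_p(J^C\sqrt h)$. The inverses of $V+I$ and $\hat V+I$ have norm at most 1, and $\mathcal I_J$ is bounded away from 0. Therefore
$$|\hat{\mathcal I}-\mathcal I_J|+\|\hat{\mathbf c}-\mathbf c\|=O_p(J^C\sqrt h). \tag{D.4}$$
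In particular, $1/\hat{\mathcal I}\to_p1/\mathcal I(F)$.

*Step 3: Removal of the bias.* Fix one of the frequencies $\omega\le J$ and write $\varphi=Ee^{\mathrm i\omega\epsilon_1}$. Let $\alpha_i$ be weights that depend only on the covariates, with $\sum_i\alpha_i^2\le C$. We claim that
$$\sum_i\alpha_i(e^{\mathrm i\omega r_i}-\varphi\cos\omega u_i^*)=\sum_i\alpha_i(e^{\mathrm i\omega\epsilon_i}-\varphi)-\mathrm i\omega\varphi\sum_i\alpha_iu_i+R, \tag{D.5}$$
where $E|R|^2\le CJ^4h$. With $\Psi(\delta)=\sum_i\alpha_i(e^{-\mathrm i\omega u_i}-1+\mathrm i\omega u_i)$, the remainder is exactly
$$R=\sum_i\alpha_i(e^{\mathrm i\omega\epsilon_i}-\varphi)(e^{-\mathrm i\omega u_i}-1)+\varphi\{\Psi(\delta)-\operatorname{Re}\Psi(\delta^*)\}.$$
Given $\delta$, the first sum has independent centered terms, so its second moment is at most $CJ^2h$. By symmetry, $E\Psi(\delta)$ is real and equals $E\operatorname{Re}\Psi(\delta^*)$. By (T3) and (A.7), applied to real and imaginary parts,
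$$\operatorname{var}\Psi(\delta^*)=\operatorname{var}\Psi(\delta)\le C\omega^4\sum_i\alpha_i^2(Eu_i^2+h^2)\le CJ^4h.$$
This proves the claim. Summing over the $J^2$ frequencies makes the following bounds simultaneous in $\omega$.

First take $\alpha_i=N^{-1/2}$, for which $\sum_i\alpha_iu_i=0$. The average of $\cos\omega u_i^*$ is at least $1/2$ whp, because $J^2h\to0$. Hence (D.5) gives $\hat\varphi(\omega)-\varphi=O_p(J^C/\sqrt n)$.

Next, for a nonrandom unit vector $a$, take $\alpha_i=a'(\sum_l\xi_l^c\xi_l^{c\prime})^{-1}\xi_i^c$. These weights satisfy
$$\sum_i\alpha_i=0,\qquad\sum_i\alpha_iu_i=a'\delta,\qquad\sum_i\alpha_i^2\to_p2,\qquad\max_i|\alpha_i|\le C\sqrt h.$$
The first identity gives
$$\Big|\sum_i\alpha_i\cos\omega u_i^*\Big|\le J^2\sum_i|\alpha_i|u_i^{*2}=O_p(J^2h\sqrt n).$$
Replacing $\varphi$ by $\hat\varphi(\omega)$ on the left of (D.5) thus costs $O_p(J^Ch)$. The real and imaginary parts of $\mathrm i\omega\varphi$ are the entries of $\nu$, so
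$$\sum_i\alpha_iU_i=\sum_i\alpha_i\{T(\epsilon_i)-ET(\epsilon_1)\}-\nu\,a'\delta+O_p(J^C\sqrt h).$$
The right side has norm $O_p(J^C)$, since $a'\delta=O_p(1)$. By (D.1), (D.4), and $\mathbf c'\nu=1$, the standardized error of (5) in direction $a$ is
$$a'\delta+\sum_i\alpha_i\hat{\mathbf c}'U_i=\sum_i\alpha_i\{\psi_J(\epsilon_i)-E\psi_J(\epsilon_1)\}+o_p(1).$$

*Step 4: The limit.* This expansion holds unconditionally for each half. Averaging gives
$$a'(N\Sigma_*)^{1/2}(\hat\beta-\beta)=\sum_{i=1}^N\frac{\alpha_i}2\{\psi_J(\epsilon_i)-E\psi_J(\epsilon_1)\}+o_p(1).$$
Given the covariates, the summands are independent and bounded by $CJ\sqrt h\to0$. By (D.3), their total variance converges in probability to $1/\mathcal I(F)$. Lindeberg's theorem, or Chebyshev's inequality when this limit is 0, gives the limit $N\{0,1/\mathcal I(F)\}$. Choosing the unit vector proportional to $\Sigma_*^{-1/2}$ times the contrast in part (b), and using (D.2), proves that part.

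Finally, under the condition of part (c), removing an event of vanishing probability changes the first two moments of $x_1'v$ by $o(1)$, uniformly over unit vectors $v$. Hence $\|\Sigma_*-\Sigma_0\|\to0$. Since $\Sigma_*\succeq cI$, part (c) follows. ∎

## REFERENCES

Arslan, O. (2012), "Weighted LAD-LASSO Method for Robust Parameter Estimation and Variable Selection in Regression," *Computational Statistics & Data Analysis*, 56, 1952–1965.

Belloni, A., and Chernozhukov, V. (2011), "$\ell_1$-Penalized Quantile Regression in High-Dimensional Sparse Models," *The Annals of Statistics*, 39, 82–130.

Beran, R. (1974), "Asymptotically Efficient Adaptive Rank Estimates in Location Models," *The Annals of Statistics*, 2, 63–74.

Bickel, P. J. (1982), "On Adaptive Estimation," *The Annals of Statistics*, 10, 647–671.

Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

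Bradic, J., Fan, J., and Wang, W. (2011), "Penalized Composite Quasi-Likelihood for Ultrahigh Dimensional Variable Selection," *Journal of the Royal Statistical Society*, Ser. B, 73, 325–349.

Chae, M., Lin, L., and Dunson, D. B. (2019), "Bayesian Sparse Linear Regression With Unknown Symmetric Error," *Information and Inference*, 8, 621–653; conditions quoted from arXiv:1608.02143.

Fan, J., Fan, Y., and Barut, E. (2014), "Adaptive Robust Variable Selection," *The Annals of Statistics*, 42, 324–351.

Fan, J., Wang, W., and Zhu, Z. (2021), "A Shrinkage Principle for Heavy-Tailed Data: High-Dimensional Robust Low-Rank Matrix Recovery," *The Annals of Statistics*, 49, 1239–1266.

Feuerverger, A., and McDunnough, P. (1981), "On the Efficiency of Empirical Characteristic Function Procedures," *Journal of the Royal Statistical Society*, Ser. B, 43, 20–27.

Huber, P. J. (1981), *Robust Statistics*, New York: Wiley.

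Lecué, G., and Mendelson, S. (2017), "Sparse Recovery Under Weak Moment Assumptions," *Journal of the European Mathematical Society*, 19, 881–904.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Lei, L., Bickel, P. J., and El Karoui, N. (2018), "Asymptotics for High Dimensional Regression M-Estimates: Fixed Design Results," *Probability Theory and Related Fields*, 172, 983–1079.

Ling, S. (2005), "Self-Weighted Least Absolute Deviation Estimation for Infinite Variance Autoregressive Models," *Journal of the Royal Statistical Society*, Ser. B, 67, 381–393.

Loh, P.-L. (2017), "Statistical Consistency and Asymptotic Normality for High-Dimensional Robust M-Estimators," *The Annals of Statistics*, 45, 866–896.

Lugosi, G., and Mendelson, S. (2019), "Regularization, Sparse Recovery, and Median-of-Means Tournaments," *Bernoulli*, 25, 2075–2106.

Maurey, B. (1974), "Théorèmes de Factorisation pour les Opérateurs Linéaires à Valeurs dans les Espaces $L^p$," *Astérisque*, 11.

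Mendelson, S. (2015), "Learning Without Concentration," *Journal of the ACM*, 62, article 21.

Nikishin, E. M. (1970), "Resonance Theorems and Superlinear Operators," *Russian Mathematical Surveys*, 25(6), 125–187.

Pan, X., Sun, Q., and Zhou, W.-X. (2021), "Iteratively Reweighted $\ell_1$-Penalized Robust Regression," *Electronic Journal of Statistics*, 15, 3287–3348.

Pollard, D. (1991), "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, 7, 186–199.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011), "Minimax Rates of Estimation for High-Dimensional Linear Regression Over $\ell_q$-Balls," *IEEE Transactions on Information Theory*, 57, 6976–6994.

Tan, K. M., Wang, L., and Zhou, W.-X. (2022), "High-Dimensional Quantile Regression: Convolution Smoothing and Concave Regularization," *Journal of the Royal Statistical Society*, Ser. B, 84, 205–233.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

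Wainwright, M. J. (2009), "Information-Theoretic Limits on Sparsity Recovery in the High-Dimensional and Noisy Setting," *IEEE Transactions on Information Theory*, 55, 5728–5741.

Wang, H., Li, G., and Jiang, G. (2007), "Robust Regression Shrinkage and Consistent Variable Selection Through the LAD-Lasso," *Journal of Business & Economic Statistics*, 25, 347–355.

Wang, L., Peng, B., Bradic, J., Li, R., and Wu, Y. (2020), "A Tuning-Free Robust and Efficient Approach to High-Dimensional Regression," *Journal of the American Statistical Association*, 115, 1700–1714.

Zhang, T. (2013), "Multi-Stage Convex Relaxation for Feature Selection," *Bernoulli*, 19, 2277–2293.

Zhou, K., Zhang, X., Zhang, W., and Wang, D. (2026), "Two-Stage Robust Sparse Gradient Methods for Regression Under Heavy-Tailed Designs," arXiv:2601.05669.
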